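# The Price of Qualitative Planning When Contingencies Interact in Small Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A qualitative planner chooses the plan with the best worst case among the behaviors of nature that it assumes possible. Friedman and Koller observed that sometimes no assumption leads it to the plan of maximum expected utility. We ask how much is then lost, and whether the loss accumulates as contingencies are added. Suppose that there are $n$ independent contingencies, that the utility of each plan is a sum of terms involving at most $k$ of them, and that no single contingency changes a utility by more than $\Delta$. We show that the loss under the best assumption is, in the worst case, $\Theta(\Delta\min\{k,\sqrt n\})$. An assumption consisting of one inequality attains this bound. For $k=1$ the worst-case loss is exactly $\Delta/2$, whereas assumptions that treat the contingencies separately can lose nearly $n\Delta/2$. One assumption can also serve $g$ goals at once, with loss $O(2^gk\Delta)$. The main tool is a nonadditive relative of the Shapley–Folkman lemma.

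## 1 Introduction

An agent that guards against every possible mishap is too cautious to be useful. Its designer can help by declaring some behaviors of nature impossible, and letting the agent plan for the worst of those that remain. Friedman and Koller [FK94] proposed to judge such an *assumption* by the expected utility of the plan that it induces. They showed that an optimal assumption exists under perfect information, and noted that it need not exist otherwise. They also explained why good assumptions are hard to build from parts. An assumption that is sensible for one day may be foolish for a month, and a change of goal or a new option may spoil it.

This leaves a quantitative question. When no assumption is optimal, how bad is the best one, and does it get worse as the domain grows? Consider an agent that runs a fleet of $n$ vans, any of which may break down. A few sensible-looking options per van can defeat every assumption about that van, so we might expect a total loss proportional to $n$. An assumption that bounds the total damage does better, but the damage fluctuates by about $\sqrt n$, which suggests a loss of that size.

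We show that the loss need not grow with $n$ at all. What matters is the size $k$ of the groups in which contingencies interact. For example, $k=2$ if there is an extra cost whenever two particular vans fail together. If the contingencies are independent and each changes a utility by at most $\Delta$, the designer can simply let the agent assume that *the best plan will not fall more than $2k\Delta$ below its expected utility*. The agent may then choose a different plan, but it loses at most $4k\Delta$. This holds for any probabilities and any number of plans, even if every contingency interacts with every other. When $n\ge k^2$, no method of choosing assumptions improves on this by more than a constant factor in the worst case.

Assumptions are called *uncertainty sets* in robust optimization. Budgeted sets [BS04] and sets derived from the central limit theorem [BB12, BMHD26] are chosen to give probabilistic guarantees, and allow deviations of order $\sqrt n$. Sets of high probability cannot achieve our bound (see Section 3). Bertsimas and Goyal [BG10] compare robust and stochastic solutions for a given set, up to a factor, under symmetry conditions. Sets can also be learned so as to give good decisions [WBVS23]. Sets defined by a threshold on the utility of one action appear in work on prediction sets [KPRH25, WD26], where the criterion is a quantile or a worst case under a coverage constraint. We know of no earlier bound for interacting contingencies that is independent of $n$.

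Our main tool says that any fixed number of such utility functions have a common point at which none is far below its mean. For additive functions this follows from the Shapley–Folkman lemma [Sta69]. The closest nonadditive result that we know is Patel's [Pat08], on a question also studied in [KO07]. It gives a bipartition that cuts half the edges in each of two graphs, up to an error of half a maximum degree. Up to the constant, this is the case of two cut functions, with $k=2$. Recent discrepancy bounds for arbitrary Lipschitz functions [DF25, HMMS25] compare the parts of a partition with each other, and not with the mean. The linear-programming rounding in [ARW26] preserves means, but leaves a number of unrounded variables that grows with the degree of the interaction graph. We need no bound on that degree.

Section 2 gives the framework and an example. Section 3 determines the worst-case loss. Section 4 treats assumptions that must serve several goals, and Section 5 lists open questions.

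## 2 The framework

We use the model of [FK94]. Nature has $n$ information sets, which we call *contingencies*. At the $i$th she draws a choice from a finite set $C_i$ according to a distribution $P_i$, independently of the others. Choices of probability zero are discarded. The set of *behaviors* is $\mathcal B=C_1\times\cdots\times C_n$, and $\mathbb E$ denotes expectation under the product distribution.

The agent has finitely many plans, and plan $\pi$ has utility $U(\pi,\beta)$ under behavior $\beta$. A plan is a complete strategy, to which the agent commits. Every table $U$ comes from a game tree, namely the one in which nature makes her choices and the agent picks a plan without seeing them.

The expected utility of $\pi$ is $EU(\pi)=\mathbb E\,U(\pi,\cdot)$. An *assumption* is a nonempty set $\mathcal A\subseteq\mathcal B$. It is *local* if it is a product of subsets of the $C_i$. It *supports* the plans that maximize the perceived utility
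$$PU(\pi|\mathcal A)=\min_{\beta\in\mathcal A}U(\pi,\beta).$$
The *loss* of $\mathcal A$ is $\max_\pi EU(\pi)$ minus the least expected utility of a supported plan. Thus ties are broken against the designer. Our lower bounds hold however ties are broken.

A function on $\mathcal B$ has *order* at most $k$ if it is a sum of terms, each depending on at most $k$ coordinates. Its *stake* is the largest change in its value caused by changing one coordinate. A problem has order at most $k$ and stake at most $\Delta$ if every $U(\pi,\cdot)$ does. We always take $k\ge1$ and $\Delta>0$. The contingency domains of [FK94, Section 4] have order 1, however the preemptive actions interact.

Let $\rho(n,k)$ be the supremum, over problems with $n$ contingencies, order at most $k$ and stake at most 1, of the least loss of any assumption. We call it the *price of qualitative planning*. It is nondecreasing in both arguments, since we can add irrelevant contingencies.

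**Example 2.1:** Nature draws $\beta$ uniformly from $\{0,1/N,\ldots,1\}$. The plan $\pi^*$ pays $\beta$, so $EU(\pi^*)=1/2$. For each possible value $t$ there is also a plan $\pi_t$, which pays $t+1/(N+1)$, less a penalty of 1 if $\beta<t$. The stake is 1. For $t=j/N$,
$$EU(\pi_t)=\frac jN+\frac1{N+1}-\frac j{N+1}\le\frac2{N+1}.$$
If $t=\min\mathcal A$, then $PU(\pi_t|\mathcal A)>t=PU(\pi^*|\mathcal A)$. So no assumption supports $\pi^*$. Letting $N$ grow, we get $\rho(1,1)\ge1/2$.

Now take $n$ independent copies, let the agent choose a plan in each, and add the utilities. The order and the stake are still 1. Under a local assumption, perceived utility is a sum over the copies, so the agent errs in every copy. Every local assumption therefore loses at least $n\,(1/2-2/(N+1))$. ∎

## 3 Choosing nearly optimal assumptions

Can a nonlocal assumption keep these losses from adding up? Our main result shows that it can, and determines the price up to a constant factor.

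**Theorem 3.1:** *For all $n,k\ge1$,*
$$\tfrac1{40}\min\{k,\sqrt n\}\;\le\;\rho(n,k)\;\le\;\min\{4k,\sqrt n\}.$$
*More precisely, consider a problem of order at most $k$ and stake at most $\Delta$. Let $\pi^*$ be any plan and let $c=\Delta\min\{2k,\sqrt n/2\}$. Then*
$$\mathcal A=\{\beta: U(\pi^*,\beta)\ge EU(\pi^*)-c\}$$
*is nonempty, and every plan $\pi$ that it supports has $EU(\pi)\ge EU(\pi^*)-2c$.*

Note that $\mathcal A$ does not refer to the other plans. The guarantee therefore survives when the agent acquires new options that obey the same bounds on order and stake.

To prove the upper bound, we must find a behavior in $\mathcal A$ under which a given rival plan does not look much better than it is. Random behaviors miss their means by about $\sqrt n$, so we proceed differently. We blur the utilities until they are constant, and keep track of a good fractional behavior as the blur is removed.

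Write $\beta[i\to b]$ for $\beta$ with its $i$th coordinate replaced by $b$, and let
$$D_{i,b}f(\beta)=f(\beta[i\to b])-f(\beta).$$
For $0\le r\le1$, let $T_rf(\beta)$ be the expectation of $f$ under the product distribution with factors $r\delta_{\beta_i}+(1-r)P_i$, where $\delta_b$ is the point mass at $b$. Thus $T_0f=\mathbb Ef$ and $T_1f=f$.

An expectation is linear in each factor, which gives two identities. First, if $\beta$ and $\beta'$ differ only in coordinate $j$, then
$$T_rf(\beta)-T_rf(\beta')=r\,T_rh(\beta),\qquad h(\gamma)=f(\gamma[j\to\beta_j])-f(\gamma[j\to\beta'_j]).\tag{1}$$
Here $|h|$ is at most the stake of $f$. If $f$ has order at most $k$, then $h$ has order at most $k-1$. Second,
$$r\,\partial_rT_rf(\beta)=-\sum_{i,b}P_i(b)\,D_{i,b}T_rf(\beta).\tag{2}$$

The order enters through Bernstein's inequality: a real trigonometric polynomial of degree at most $m$ that is bounded by 1 has derivative bounded by $m$. Inequalities of this type were used to bound sums of influences on the Boolean cube in [BaB14, FHKL16]. We need a version for arbitrary product distributions.

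**Lemma 3.2:** *If $h$ has order at most $m$, $|h|\le1$ and $0<r<1$, then for every $\beta$,*
$$\sum_{i,b}P_i(b)\,|D_{i,b}T_rh(\beta)|\le m\sqrt{r/(1-r)}.$$

*Proof.* Let $\varepsilon_{i,b}\in\{-1,1\}$ be the sign of $D_{i,b}T_rh(\beta)$, and put
$$p_i=r\delta_{\beta_i}+(1-r)P_i,\qquad v_i=r\sum_bP_i(b)\,\varepsilon_{i,b}\,(\delta_b-\delta_{\beta_i}).$$
The sum to be bounded is the derivative, in the direction $(v_i)$, of the expectation of $h$ under the product of the $p_i$. The entries of $v_i$ add up to zero. Let $s=\sqrt{r/(1-r)}$. Separating $b\ne\beta_i$ from $b=\beta_i$ gives
$$s_i^2:=\sum_b\frac{v_i(b)^2}{p_i(b)}\le\frac{r^2}{1-r}+r=s^2.$$

If $s_i>0$, the vectors $\sqrt{p_i}$ and $v_i/(s_i\sqrt{p_i})$ are orthonormal, where operations are entrywise. Hence
$$q_i(t)=\Big(\sqrt{p_i}\,\cos\tfrac t2+\frac{v_i}{s_i\sqrt{p_i}}\,\sin\tfrac t2\Big)^2$$
is a probability vector for every $t$. Put $p_i(t)=p_i+(s_i/s)(q_i(t)-p_i)$, or $p_i(t)=p_i$ if $s_i=0$. This is again a probability vector. Its entries are trigonometric polynomials of degree at most 1, and it satisfies $p_i(0)=p_i$ and $p_i'(0)=v_i/s$.

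The expectation of $h$ under the product of the $p_i(t)$ is therefore a trigonometric polynomial of degree at most $m$, bounded by 1. Its derivative at 0 is our sum divided by $s$, and Bernstein's inequality applies. ∎

The next lemma is the main tool. Section 4 will also use it with a stronger notion of stake. A function of order at most $k$ has *total stake* at most $\Delta$ if it is a sum of terms, each depending on at most $k$ coordinates, with the following property. For every $i$, the ranges (maximum minus minimum) of the terms that depend on coordinate $i$ add up to at most $\Delta$. This implies stake at most $\Delta$.

**Lemma 3.3:** *Let $f_0,\ldots,f_d$ have order at most $k$ and stake at most 1, where $d\ge1$. Then some $\beta\in\mathcal B$ satisfies*
$$f_a(\beta)\ge\mathbb Ef_a-2(2^d-1)k\qquad\text{for all }a.$$
*If every $f_a$ has total stake at most 1, then $2(2^d-1)k$ can be replaced by $2dk$.*

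*Proof.* We may assume that $\mathbb Ef_a=0$. Let $Z$ be the set of tuples $z=(z_1,\ldots,z_n)$, where $z_i$ is a distribution on $C_i$. Define
$$W_a(r,z)=\min_\nu\ \mathbb E_\nu T_rf_a,$$
where $\nu$ ranges over all distributions on $\mathcal B$ with marginals $z$. By linear programming duality, $W_a(r,\cdot)$ is a maximum of finitely many affine functions. It is also Lipschitz in $r$, uniformly in $z$. For $x\in\mathbb R^{d+1}$, let
$$M(r,x)=\max_{z\in Z}\ \min_a\ \big(W_a(r,z)+x_a\big).$$
The function $M$ is Lipschitz, and $M(0,x)=\min_ax_a$. We will bound the rate at which $M$ decreases in $r$.

*Step 1: a sparse maximizer.* Fix $(r,x)$ and a maximizer $z^0$. Choose affine functions $L_a\le W_a(r,\cdot)$ with equality at $z^0$. Consider the linear program that maximizes $w$ subject to $z\in Z$ and $L_a(z)+x_a\ge w$ for all $a$. Its value is $M(r,x)$, and each of its optimal $z$ is a maximizer in the definition of $M$.

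Apart from nonnegativity, the program has $n+d+1$ constraints, and its only variable besides $z$ is $w$. So at an optimal vertex, at most $n+d$ entries of $z$ are nonzero. Take such a $z$. Let $J$ be the set of $i$ for which $z_i$ is not a point mass, and let $Q=\prod_i\operatorname{supp}z_i$. Since $\sum_i(|\operatorname{supp}z_i|-1)\le d$, we have
$$|J|\le d,\qquad |Q|\le2^d.$$
Every distribution with marginals $z$ is concentrated on $Q$.

*Step 2: first-order conditions.* Suppose that $0<r<1$ and that $M$ is differentiable at $(r,x)$. Take $z,J,Q$ from Step 1, and write $F_a=T_rf_a$ and $\theta=\nabla_xM$. The function $M$ is nondecreasing in $x$, and adding a constant to all the $x_a$ adds that constant to $M$. So $\theta$ is a probability vector.

Given $(r',z')$, put $x'_a=x_a+W_a(r,z)-W_a(r',z')$. Using $z'$ as a candidate shows that $M(r',x')\ge M(r,x)$. Expanding $M$ to first order, we obtain
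$$\sum_a\theta_a\big(W_a(r',z')-W_a(r,z)\big)\le(r'-r)\,\partial_rM+o\big(|r'-r|+\|z'-z\|\big).\tag{3}$$

We use (3) twice. First let $r'=r$ and $i\notin J$, and obtain $z'$ from $z$ by moving mass $t$ in coordinate $i$ to a new choice $b$. Resetting coordinate $i$ to its old value turns any distribution with marginals $z'$ into one with marginals $z$. Hence
$$W_a(r,z')\ge W_a(r,z)+t\min_QD_{i,b}F_a.$$
Letting $t\downarrow0$ in (3) gives
$$\sum_a\theta_a\min_QD_{i,b}F_a\le0\qquad(i\notin J,\ b\in C_i).\tag{4}$$
When $b$ is the old value, (4) is trivial.

Next let $z'=z$ and $r'\downarrow r$. Since $W_a(r',z)-W_a(r,z)\ge\min_Q(T_{r'}f_a-T_rf_a)$, we get
$$\partial_rM\ge\sum_a\theta_a\min_Q\partial_rT_rf_a.$$
Let $\beta^a\in Q$ attain the $a$th minimum. By (2),
$$-r\,\partial_rM\le\sum_a\theta_a\sum_{i,b}P_i(b)\,D_{i,b}F_a(\beta^a).$$
By (1), each $i\in J$ contributes at most $r$. For each $i\notin J$ we subtract the nonpositive quantities (4), weighted by $P_i(b)$. This yields
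$$-r\,\partial_rM\le rd+\max_aR_a,\qquad R_a=\sum_{i\notin J}\sum_bP_i(b)\Big(\max_QD_{i,b}F_a-\min_QD_{i,b}F_a\Big).\tag{5}$$

*Step 3: bounding $R_a$.* Choose a spanning tree on $Q$ whose edges join behaviors that differ in one coordinate. That coordinate lies in $J$, and there are at most $2^d-1$ edges. The range of a function on $Q$ is at most the sum of its absolute differences along these edges.

For an edge $\beta\beta'$, identity (1) gives one function $h$, of order at most $k-1$ and with $|h|\le1$, such that
$$D_{i,b}F_a(\beta)-D_{i,b}F_a(\beta')=r\,D_{i,b}T_rh(\beta)\qquad\text{for all }i\notin J,\ b\in C_i.$$
Lemma 3.2 therefore gives
$$R_a\le r\,(2^d-1)(k-1)\,(1-r)^{-1/2}.$$

If the total stake is at most 1, we instead argue term by term. Consider a term of $f_a$ with range $w$. It contributes to the $i$th summand of $R_a$ only if it depends on $i$ and on some coordinate in $J$. By (1), it then contributes at most $2rw$, and this happens for at most $k-1$ indices $i$. The ranges of the terms that depend on a coordinate in $J$ add up to at most $d$. So $R_a\le2r(k-1)d$.

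*Step 4: integration.* A Lipschitz function is differentiable almost everywhere, by Rademacher's theorem. So for almost every $x$, inequality (5) holds for almost every $r$. Divide by $r$ and integrate, using $\int_0^1(1-r)^{-1/2}\,dr=2$. Then let $x\to0$. We obtain $M(1,0)\ge-I$, where
$$I=d+2(2^d-1)(k-1)\ \text{ in general},\qquad I=d+2d(k-1)\ \text{ for total stake at most 1}.$$
Apply Step 1 at $(1,0)$, and take any $\beta\in Q$. Two points of $Q$ differ in at most $d$ coordinates, so
$$f_a(\beta)\ge\max_Qf_a-d\ge W_a(1,z)-d\ge-I-d\qquad\text{for all }a.$$
Since $d\le2^d-1$, both claims follow. ∎

*Proof of the upper bound in Theorem 3.1.* Scale so that $\Delta=1$, and let $\pi$ be any plan. We claim that some $\beta$ satisfies
$$U(\pi^*,\beta)\ge EU(\pi^*)-c\qquad\text{and}\qquad U(\pi,\beta)\le EU(\pi)+c.$$
For $c=2k$, apply Lemma 3.3 with $d=1$ to $U(\pi^*,\cdot)$ and $-U(\pi,\cdot)$.

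For $c=\sqrt n/2$, recall that a function of stake at most 1 has variance $\sigma^2\le n/4$, by the Efron–Stein inequality. By Cantelli's inequality, it falls $t$ or more below its mean with probability at most $\sigma^2/(\sigma^2+t^2)$ (see [BLM13] for both). This is less than $1/2$ when $t>\sqrt n/2$. As $\mathcal B$ is finite, each of our two conditions fails with probability less than $1/2$, which proves the claim.

This $\beta$ lies in $\mathcal A$, so $\mathcal A$ is nonempty and $PU(\pi|\mathcal A)\le EU(\pi)+c$. If $\pi$ is supported, then
$$EU(\pi^*)-c\le PU(\pi^*|\mathcal A)\le PU(\pi|\mathcal A)\le EU(\pi)+c.$$
Taking $\pi^*$ to be a plan of maximum expected utility gives the bound on $\rho$. ∎

The lower bound must defeat every assumption, and not only those given by a threshold. Four plans are enough.

*Proof of the lower bound in Theorem 3.1.* Let $m$ be odd and $n\ge2m^2$. Let the contingencies be fair coins with values $\pm1$, and let $S$ be their sum.

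The function $\phi(u)=\sin(m\arcsin u)$ is, up to sign, the Chebyshev polynomial of degree $m$. It is odd, and bounded by 1 on $[-1,1]$. For $0\le u\le1$,
$$mu-\tfrac23m^3u^3\le\phi(u)\le mu.$$
The left inequality follows from $\sin y\ge y-y^3/6$ for $y\ge0$ and $u\le\arcsin u\le1.58\,u$. The right one follows from $|\sin my|\le m|\sin y|$.

Put $H(s)=\int_0^s\phi(u/n)\,du$. This is an even polynomial of degree $m+1$. On $[-n,n]$ it satisfies $|H'|\le1$ and
$$\frac{ms^2}{2n}-\frac{m^3s^4}{6n^3}\le H(s)\le\frac{ms^2}{2n}.\tag{6}$$
Since $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$,
$$\mathbb EH(S)\ge\frac m2-\frac{m^3}{2n}\ge\frac m4.\tag{7}$$

Let $\lambda=m/10$, and give the agent the following plans.

| Plan | Utility | Expected utility |
|---|---|---|
| best | $S/2$ | $0$ |
| safe | $-\lambda$ | $-\lambda$ |
| bold | $S-\lambda$ | $-\lambda$ |
| hedged | $(S-H(S))/2+\lambda/4$ | at most $-m/8+m/40=-\lambda$ |

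The order is at most $m+1$ and the stake is at most 2. All four utilities are nondecreasing in $S$. So under any assumption $\mathcal A$, each perceived utility is the value at $t=\min_{\mathcal A}S$. There are three cases.

- If $t<-2\lambda$, the safe plan looks strictly better than the best plan.
- If $t>2\lambda$, the bold plan does.
- If $|t|\le2\lambda$, then (6) gives $H(t)\le\lambda^2/m=\lambda/10$, and the hedged plan does.

Hence every supported plan loses at least $\lambda$. Dividing the utilities by 2 gives $\rho(n,m+1)\ge m/20$.

Now let $\mu=\min\{k,\sqrt n\}$. If $\mu\le20$, Example 2.1 gives $\rho(n,k)\ge1/2\ge\mu/40$. Otherwise let $m$ be the largest odd integer with $m\le\mu/\sqrt2$. Then $m\ge\mu/2$, $m+1\le k$ and $2m^2\le n$, so again $\rho(n,k)\ge\mu/40$. ∎

The assumption in Theorem 3.1 may well turn out to be false, and this cannot be avoided. In the coin domain, by the central limit theorem, any assumption of probability at least $0.9$ contains a behavior with $S\le-\sqrt n$ once $n$ is large. Offered two plans with utilities $S$ and $-\sqrt n/2$, the agent then takes the second.

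For additive utilities we can find the price exactly. It is the same for $n$ contingencies as for one. The proof starts from a coupling of minimum variance, with the exchange argument familiar from the study of rearrangements and joint mixability [PR12, WW16].

**Theorem 3.4:** *We have $\rho(n,1)=1/2$ for every $n$. In a problem of order 1 and stake at most $\Delta$, let $\pi^*$ have maximum expected utility. Then for some $t$, the assumption $\mathcal A_t=\{\beta:U(\pi^*,\beta)\ge t\}$ has loss at most $\Delta/2$.*

*Proof.* The lower bound is Example 2.1. For the upper bound, write $f(\beta)=U(\pi^*,\beta)=\sum_if_i(\beta_i)$. Among the distributions on $\mathcal B$ with marginals $P_1,\ldots,P_n$, let $\nu$ minimize $\mathbb E_\nu f^2$. Let $\beta'$ maximize $f$ on the support of $\nu$, and put $\tau=f(\beta')$.

Suppose that $\beta$ is in the support and $f(\beta)<\tau$. Choose $i$ with $\eta=f_i(\beta'_i)-f_i(\beta_i)>0$. Exchange the $i$th coordinates of $\beta$ and $\beta'$ on a small mass $\varepsilon$. This preserves the marginals, and changes $\mathbb E_\nu f^2$ by $2\varepsilon\eta\,(f(\beta)+\eta-\tau)$. By minimality, $f(\beta)+\eta\ge\tau$. Thus any point of the support can be brought into $\mathcal A_\tau$ by changing at most one coordinate. In particular, $\tau-\Delta\le f\le\tau$ on the support.

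Fix $t\in[\tau-\Delta,\tau]$ and a plan $\pi$. By additivity, $\mathbb E_\nu U(\pi,\cdot)=EU(\pi)$. Moving the points with $f<t$ as above gives a distribution concentrated on $\mathcal A_t$. Therefore
$$PU(\pi|\mathcal A_t)\le EU(\pi)+\Delta\,\nu(f<t).$$
A supported plan has perceived utility at least $t$, so the loss of $\mathcal A_t$ is at most $\mathbb Ef-t+\Delta\,\nu(f<t)$. The average of this bound over $t\in[\tau-\Delta,\tau]$ is
$$\mathbb Ef-(\tau-\Delta/2)+\mathbb E_\nu(\tau-f)=\Delta/2.$$
Some $t$ does at least as well as the average. ∎

Thus the problem of Example 2.1, in which every local assumption loses nearly $n/2$, has a nonlocal assumption that loses at most $1/2$.

## 4 Designing one assumption for several goals

A designer would like to fix an assumption before the goal is known. We model $g$ *goals* as $g$ planning problems with the same contingencies and probabilities, each with its own plans and its own utility $U_j$. Simply intersecting good assumptions for the separate goals might leave nothing, or might leave a set on which a bad plan looks attractive. Lemma 3.3 shows that a wider margin prevents both failures.

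**Theorem 4.1:** *Consider $g$ goals of order at most $k$ and stake at most $\Delta$, and let $\pi_j^*$ have maximum expected utility for goal $j$. Put $c=2(2^g-1)k\Delta$. Then*
$$\mathcal A=\{\beta:U_j(\pi_j^*,\beta)\ge EU_j(\pi_j^*)-c\ \text{ for all }j\}$$
*is nonempty and has loss at most $2c$ for every goal. If all the utilities have total stake at most $\Delta$, the same holds with $c=2gk\Delta$.*

*Proof.* Let $\pi$ be a plan for goal $j$. Apply Lemma 3.3, with $d=g$, to $-U_j(\pi,\cdot)/\Delta$ and the $g$ functions $U_a(\pi_a^*,\cdot)/\Delta$. We obtain $\beta\in\mathcal A$ with $U_j(\pi,\beta)\le EU_j(\pi)+c$. If $\pi$ is supported, then $EU_j(\pi_j^*)-c\le PU_j(\pi|\mathcal A)\le EU_j(\pi)+c$. ∎

Once contingencies interact, the loss must grow at least linearly with the number of goals.

**Theorem 4.2:** *For all $g\ge3$ and $k\ge2$, there are $g$ goals of order at most $k$ and stake at most $\Delta$ such that every assumption loses at least $gk\Delta/200$ on some goal. For $k=2$, the utilities can be taken to have total stake at most $\Delta$.*

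*Proof.* By scaling we may take $\Delta=2$. Let $p=\lfloor(g-1)/2\rfloor$, and let $m$ be the largest odd integer below $k$. Then $p\ge g/4$ and $m\ge k/3$. Put $\lambda=pm/8$, so that $\lambda\ge gk\Delta/200$.

Take $p$ blocks of $N$ fair coins, with sums $S_1,\ldots,S_p$, where $N\ge2m^2$ and $N>4\lambda^2$. Define $H$ as in Section 3, with $N$ in place of $n$. For each $j$ and each sign, one goal offers two plans, with utilities $\pm S_j$ and $-\lambda$. A final goal offers two plans, with utilities $0$ and $\lambda-\sum_jH(S_j)$. Repeat a goal if necessary, to make $g$ in all.

If $\mathcal A$ contains a behavior with some $|S_j|>\lambda$, then in one of the first $2p$ goals only the constant plan is supported, and it loses $\lambda$. Otherwise, (6) shows that throughout $\mathcal A$,
$$\sum_jH(S_j)\le\frac{pm\lambda^2}{2N}=\frac{4\lambda^3}N<\lambda.$$
So in the final goal only the second plan is supported. By (7), its expected utility is at most $\lambda-pm/4=-\lambda$.

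All the utilities have order at most $k$ and stake at most 2. For $k=2$ we have $H(S_j)=\frac12+\frac1N\sum_{i<i'}\beta_i\beta_{i'}$, summed within block $j$. So in this case the total stakes are at most 2 as well. ∎

For each fixed $k\ge2$, the worst-case loss for $g$ goals of total stake at most $\Delta$ is therefore $\Theta(g\Delta)$.

## 5 Conclusions

With independent contingencies and bounded stakes, the cost of planning qualitatively is governed by how many contingencies interact at a time. A single inequality keeps the loss within $4k\Delta$ however large the domain is. No choice of assumptions has a guarantee of smaller order when $n\ge k^2$, and local assumptions can lose an amount proportional to $n$.

Several questions remain open. For $g$ goals and ordinary stakes, our bounds leave a gap between $gk$ and $2^gk$. For one goal and total stakes, we do not know whether the loss must grow with $k$ at all. Our guarantees are relative to a reference plan supplied by the designer, and we have not addressed the cost of finding a good one, or of solving the agent's maximin problem. Finally, our agent commits to its plan, and a plan that reacts to many observations may have high order. It would be interesting to know how far replanning, after an assumption is refuted, can reduce the loss in that case.
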